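\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A short proof of a corrected optimality theorem for Elman-type RNNs in the mean-field regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Agazzi, Lu and Mukherjee state that the loss of an infinitely wide Elman recurrent network tends to zero whenever its mean-field training dynamics converge from a diverse initialization. We show that this statement is false as printed, for two independent reasons, and we give a short proof of a corrected version. Under a separation condition on the initial weights, the limiting loss is at most that of the best predictor based on the most recent input. It is therefore zero if the map generating the data is almost everywhere injective. The proof uses neither an expressivity result for deep networks nor convergence of the weights. Our counterexamples show that separation cannot be dropped and that the bound can be attained with a positive value.
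\end{abstract}

\maketitle

\section{Introduction}

A recurrent neural network (RNN) reads a time series one entry at a time and keeps a summary of the past in its hidden state. Its training loss is not convex in the weights, so gradient descent has no obvious reason to find a global minimizer. For wide feedforward networks, the mean-field limit supplies such a reason. If the neurons are spread widely enough at the start, they remain so at every finite time, and some of them keep reacting to any residual error.

Agazzi, Lu and Mukherjee \cite{ALM} applied this idea to the RNNs of Elman \cite{Elman}. The purpose of this paper is to give a simpler proof of their optimality theorem. That theorem cannot be proved exactly as printed, because it has counterexamples. We prove it after two changes to its hypotheses, show that neither change can be omitted, and remove most of its convergence assumptions.

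\subsection{Previous results}

Mean-field optimality theorems for one hidden layer go back to \cite{CB,MMN,RV}. Chizat and Bach \cite{CB} assume that the initial support separates very negative output weights from very positive ones, and show that training preserves this property. We borrow both the condition and this observation. Petit, Poon and Peyr\'e \cite{PPP} have recently corrected and extended part of that theory for shallow models.

Nguyen and Pham \cite{NP,PN} treat deep feedforward networks. They introduced the diversity condition on incoming and outgoing weights, and proved that it persists by running a single neuron backward in time. We use this device, as well as their assumption that the velocity of the output weights vanishes uniformly.

The argument of \cite{ALM}, the only one we know for the recurrent case, follows \cite{NP,PN}. It propagates diversity in time, proves an expressivity result by induction through the unrolled network, and runs a second induction to show that the output converges. Section~\ref{s:counter} identifies the two steps that fail.

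\subsection{Contributions}

\begin{enumerate}
\item We bound the loss at every time in terms of the velocity of the output weights, and deduce the corrected optimality theorem (Theorem~\ref{t:main}). Two observations replace the two inductions of \cite{ALM}. First, a neuron whose incoming hidden weights vanish computes a feature that does not depend on the rest of the network. Second, the output is linear in the output weights, so no limit of the network has to be taken.
\item We give two counterexamples to the printed theorem (Theorem~\ref{t:counter}). In the first, the data map is injective but separation fails. In the second, the initialization has full support and the activation is $\tanh$, but the data map is not injective.
\end{enumerate}

Section~\ref{s:notation} fixes the model, Sections~\ref{s:results} and~\ref{s:counter} state the results, and Section~\ref{s:conclusion} concludes. The whole proof of Theorem~\ref{t:main} is in Appendix~\ref{s:proof}. The other appendices prove the complementary results and are not needed for it. We do not discuss the finite-width approximation theorem of \cite{ALM}. References to parts of \cite{ALM} are to its arXiv version.

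\section{Notation}\label{s:notation}

The model and Assumptions~\ref{a:data}--\ref{a:net} are those of \cite{ALM}. We write $a,u,w$ for the weights called $W_{hy},W_{xh},W_{hh}$ there.

\subsection{Predictors}

The input is a sequence $x=(x_k)_{k\in\mathbb Z}$ in $\R^d$.

\begin{assumption}\label{a:data}
We have $x_{k+1}=T(x_k)$, where $T:\R^d\to\R^d$ is continuous and is uniquely ergodic on a forward invariant set $\mathbb X$. Its invariant measure $\nu_0$ has finite fourth moments.
\end{assumption}

Let $\nu$ be the stationary law of $x$, so that each $x_k$ has law $\nu_0$. We write $\E$ for integration against $\nu$ and $\|\cdot\|$ for the norm of $L^2(\nu)$.

\subsection{Loss function}

\begin{assumption}\label{a:target}
The target $F^*\in L^2(\nu)$ is a function of $x_{-L},\dots,x_0$, for a fixed $L\in\mathbb N$.
\end{assumption}

For a network with weights $W$ and output $\hat F$, the residual is $\Delta=\hat F-F^*$ and the loss is $\LL(W)=\frac12\|\Delta\|^2$.

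\subsection{RNN structure}

Neurons are labelled by the points $\theta$ of a probability space $(\Omega,P)$. We write $\ip{\cdot,\cdot}$ for the inner product of $L^2(P)$ and $\|\cdot\|_p$ for the norm of $L^p(P)$. The weights $W=(a,u,w)$ consist of output weights $a(\theta)\in\R$, input weights $u(\theta)\in\R^d$ and hidden weights $w(\theta,\theta')\in\R$. Given an activation $\sigma$, put $S_{L+1}=0$ and, for $k=L,\dots,0$,
\begin{equation}\label{e:net}
H_k(\theta)=u(\theta)\cdot x_{-k}+\ip{w(\theta,\cdot),S_{k+1}},\qquad S_k=\sigma(H_k).
\end{equation}
The output is $\hat F=\ip{a,S_0}$. We suppress the dependence on $x$.

\subsection{Training dynamics}

Fix $R>0$ and a smooth cutoff $\chi:\R\to\R$ that vanishes outside $(-R,R)$. We need no other property of $\chi$, so all our results cover the cutoff of \cite{ALM}. Training follows the negative variational derivative of $\LL$, with the $w$ component multiplied by $\chi(w)$. Define
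\[
\Gamma_0=a\,\sigma'(H_0),\qquad \Gamma_k(\theta)=\sigma'(H_k(\theta))\ip{w(\cdot,\theta),\Gamma_{k-1}}\quad(1\le k\le L).
\]
By the chain rule, the training equations are
\begin{equation}\label{e:ode}
\begin{gathered}
\partial_ta(\theta)=-\E[\Delta S_0(\theta)],\qquad
\partial_tu(\theta)=-\sum_{k=0}^L\E[\Delta\,\Gamma_k(\theta)x_{-k}],\\
\partial_tw(\theta,\theta')=-\chi(w(\theta,\theta'))\sum_{k=0}^{L-1}\E[\Delta\,\Gamma_k(\theta)S_{k+1}(\theta')].
\end{gathered}
\end{equation}
A \emph{solution} is a measurable family $(W(t))_{t\ge0}$ that satisfies \eqref{e:ode} in integrated form for almost all labels and has $\|a(t)\|_1$ locally bounded. Its initial value is $(a^0,u^0,w^0)$ and its residual is $\Delta_t$. We set
\[
\varepsilon(t)=\operatorname*{ess\,sup}_{\theta}|\partial_ta(t,\theta)|=\operatorname*{ess\,sup}_{\theta}\big|\E[\Delta_tS_0(t,\theta)]\big|.
\]

\section{Optimality results}\label{s:results}

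Let $B=\{f\in L^2(P):|f|\le R\}$, with the $L^2$ topology. The \emph{state} of neuron $\theta$ is
\[
Z_t(\theta)=\big(a(t,\theta),\,u(t,\theta),\,w(t,\cdot,\theta),\,w(t,\theta,\cdot)\big)\in\ZZ:=\R\times\R^d\times B\times B.
\]
We denote points of $\ZZ$ by $(a,u,c,r)$, where $c$ is the column of outgoing weights and $r$ is the row of incoming weights. The support of a function of $\theta$ is the support of its law under $P$.

\begin{assumption}\label{a:net}\leavevmode
\begin{enumerate}
\item[a)] The activation is bounded, $\sigma'$ is bounded and Lipschitz, $\sigma(0)=0$ and $\sigma'(0)\ne0$.
\item[b)] The functions $\sigma(v\cdot x_0)$, $v\in\R^d$, span a dense subspace of $L^2(\nu_0)$.
\item[c)] {\rm Diversity:} $(u^0(\theta),w^0(\cdot,\theta),w^0(\theta,\cdot))$ has support $\R^d\times B\times B$.
\item[d)] We have $|w^0|\le R$ and $\sup_{p\ge1}p^{-1/2}(\|a^0\|_p+\|u^0\|_p)<\infty$.
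\end{enumerate}
\end{assumption}

\begin{remark}
Diversity could never hold in the $L^\infty$ topology. There would be a set $E$ of positive measure whose neurons have positive rows and negative columns, and $w^0$ would have both signs almost everywhere on $E\times E$.
\end{remark}

Diversity says nothing about how $a^0$ is related to the other weights. The following version of the condition in \cite{CB} supplies this information.

\begin{assumption}[Separation]\label{a:sep}
For some $A>0$, every continuous path in $\ZZ$ from $\{a\le-A\}$ to $\{a\ge A\}$ meets the support of $Z_0$.
\end{assumption}

\begin{remark}
Separation follows from diversity if $a^0$ is constant, is independent of the other three components of $Z_0$, or is a bounded continuous function of them. In each case the support contains the graph of a bounded continuous function of $(u,c,r)$, and the intermediate value theorem applies.
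\end{remark}

\subsection{The printed statement}

The optimality theorem of \cite[Section 3.2]{ALM} asserts the following.

\begin{claim}\label{c:printed}
Let Assumptions~\ref{a:data}--\ref{a:net} hold. Suppose that $\varepsilon(t)\to0$, that $a(t)\to\bar a$ in $L^2(P)$, and that $w(t)\to\bar w$ and $u(t)\to\bar u$ in weighted mean square. Then $\LL(W(t))\to0$.
\end{claim}

The weights in the last two conditions have the form $\bar a(\theta_0)^2\prod_j\bar w(\theta_{j-1},\theta_j)^2$. Since $|\bar w|\le R$, these conditions hold whenever $a$, $u$ and $w$ all converge in $L^4$.

\subsection{Optimality}

Of the four convergence conditions we keep the first and a consequence of the second:
\begin{equation}\label{e:hyp}
\lim_{t\to\infty}\varepsilon(t)=0,\qquad \sup_{t\ge0}\|a(t)\|_1<\infty.
\end{equation}

\begin{theorem}\label{t:main}
Let $R>0$, let Assumptions~\ref{a:data}--\ref{a:sep} hold, and let $W$ be a solution of \eqref{e:ode}. For every $t\ge0$ and every finite sum $f=\sum_j\beta_j\sigma(v_j\cdot x_0)$,
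\begin{equation}\label{e:bound}
\LL(W(t))\le\tfrac12\|F^*-f\|^2+\varepsilon(t)\Big(\|a(t)\|_1+\sum_j|\beta_j|\Big).
\end{equation}
If \eqref{e:hyp} holds, then
\begin{equation}\label{e:limit}
\limsup_{t\to\infty}\LL(W(t))\le\tfrac12\big\|F^*-\E[F^*\mid x_0]\big\|^2.
\end{equation}
If in addition $T$ is injective on a Borel set of full $\nu_0$-measure, then $\LL(W(t))\to0$ for every target $F^*$.
\end{theorem}

The last case includes periodic orbits, rotations and all homeomorphisms of $\mathbb X$. The proof has two steps. Separation shows that, at every time and for every $v$, there are neurons with $u$ close to $v$ and $r$ close to $0$. Their output weights move with velocity close to $-\E[\Delta_t\sigma(v\cdot x_0)]$, so this correlation is at most $\varepsilon(t)$ in absolute value. Convexity of the squared error then gives \eqref{e:bound}.

For general $T$, zero loss can be recovered by assuming that the limit is itself diverse. This is the situation to which the expressivity argument of \cite{ALM} applies, and Appendix~\ref{s:diverse} gives a short form of that argument.

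\begin{proposition}\label{p:diverse}
Let Assumptions~\ref{a:data}--\ref{a:net} and \eqref{e:hyp} hold. Suppose that $u(t)\to\bar u$ and $w(t)\to\bar w$ in measure, and that $(\bar u(\theta),\bar w(\theta,\cdot))$ has support $\R^d\times B$. Then $\LL(W(t))\to0$.
\end{proposition}

\section{Counterexamples}\label{s:counter}

\begin{theorem}\label{t:counter}
Let $d=L=1$. In each of the two settings below, and for any cutoff $\chi$, there is a solution of \eqref{e:ode} for which Assumptions~\ref{a:data}--\ref{a:net} hold, $\varepsilon(t)\to0$, the weights $a,u,w$ converge in $L^p$ for all $p<\infty$, and
\[
\lim_{t\to\infty}\LL(W(t))=\tfrac12\|F^*\|^2>0.
\]
\begin{enumerate}
\item[(i)] $R$ is small enough, $T(x)=-x$ on $\mathbb X=\{-1,1\}$, $\sigma(z)=\tanh(z-1)+\tanh1$, and $F^*$ is a suitable constant.
\item[(ii)] $R$ is arbitrary, $\sigma=\tanh$, $T$ is a suitable uniquely ergodic map of a compact set, and $F^*$ is a suitable bounded function with $\E[F^*\mid x_0]=0$. Here the support of $Z_0$ is all of $\ZZ$.
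\end{enumerate}
\end{theorem}

Each example refutes Claim~\ref{c:printed}. Example (i) shows that diversity cannot replace separation in Theorem~\ref{t:main}, even for injective $T$. It also contradicts the lemma in \cite[Appendix D.2]{ALM} that diversity is preserved. The auxiliary flow used there acts only on $(u,c,r)$, whereas the velocities of $u$ and $r$ depend on the neuron's own output weight through $\Gamma_0$.

Example (ii) satisfies separation and gives equality in \eqref{e:limit}, so injectivity cannot be dropped. The step that fails is in \cite[Appendix D.3]{ALM}, where a spanning property known at each finite time is used in the limit. In \cite{PN} the corresponding step is valid: the rows range over all of $L^2$, which makes the closure of the set of features independent of time. With bounded rows this set can shrink as $t\to\infty$.

\section{Conclusions}\label{s:conclusion}

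For injective data maps and separating initializations, optimality of mean-field Elman networks follows from universal approximation with one hidden layer. If the data map loses information, a convergent trajectory can lose all memory of the past, even from an initialization with full support. Our example of this uses a carefully chosen initialization. We do not know whether typical initializations avoid it.

\appendix

\section{Global optimality}\label{s:proof}

\subsection{The flow of one neuron}

Fix a solution $W$ and regard $\Delta$, $S_k$ and $\Gamma_k$ as given functions of time. For $(a,u,c,r)\in\ZZ$ put
\[
h_k=u\cdot x_{-k}+\ip{r,S_{k+1}},\qquad\gamma_0=a\,\sigma'(h_0),\qquad\gamma_k=\sigma'(h_k)\ip{c,\Gamma_{k-1}}\quad(k\ge1).
\]
By \eqref{e:ode} and Fubini's theorem, for almost every $\theta$ the path $Z_t(\theta)$ solves
\begin{equation}\label{e:one}
\begin{aligned}
\dot a&=-\E[\Delta\,\sigma(h_0)],&\qquad\dot c&=-\chi(c)\sum_{k<L}\E[\Delta\,\Gamma_k\,\sigma(h_{k+1})],\\
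\dot u&=-\sum_{k\le L}\E[\Delta\,\gamma_kx_{-k}],&\dot r&=-\chi(r)\sum_{k<L}\E[\Delta\,\gamma_kS_{k+1}].
\end{aligned}
\end{equation}
The equations for $c$ and $r$ hold pointwise almost everywhere on $\Omega$.

\begin{lemma}\label{l:flow}
System \eqref{e:one} has a unique solution through each point of $\ZZ$, forward and backward in time. The map $\Phi_t$ from time $0$ to time $t$ is a homeomorphism of $\ZZ$, and it changes the coordinate $a$ by at most a constant $C_t$.
\end{lemma}

\begin{proof}
Work on a bounded time interval. There $\|\Delta\|$ is bounded, so $|\dot a|\le C$. In particular the output weights of $W$ stay bounded in $L^2(P)$. Since $|w|\le R$ and $\nu_0$ has fourth moments, we obtain
\begin{equation}\label{e:apriori}
|S_k|\le C,\qquad\sup_x\|\Gamma_k\|_2\le C,\qquad\E\big[|\Delta|(1+|x_{-k}|^2)\big]\le C.
\end{equation}

We remove the cutoff by a change of variables. Let $\phi_s$ be the flow of the scalar equation $\dot y=\chi(y)$. It preserves $[-R,R]$, and $\phi_s(y)$ is continuous in $y$ and uniformly Lipschitz in $s$. The solution of $\dot y=\chi(y)b(t)$ starting at $y_0$ is $\phi_{\int b}(y_0)$. We may therefore write $c=\phi_I(c_0)$ and $r=\phi_J(r_0)$, where $c_0,r_0$ are the starting values. The new unknowns $I,J\in L^2(P)$ start at $0$, and their velocities are those of $c,r$ without the factor $\chi$.

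This is an ODE for $(a,u,I,J)$ in a Hilbert space. By \eqref{e:apriori} and Assumption~\ref{a:net}a), its vector field is bounded and Lipschitz wherever $a$ is bounded, uniformly in $(c_0,r_0)$. It is continuous in $(c_0,r_0)\in B\times B$ by bounded convergence. As $|\dot a|\le C$, Picard's theorem and Gr\"onwall's inequality give existence, uniqueness and continuous dependence in both time directions.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Fix $t\ge0$ and $v\in\R^d$. The path $b\mapsto\Phi_t^{-1}(b,v,0,0)$, $b\in\R$, is continuous, and its first coordinate is within $C_t$ of $b$. By separation it meets the support of $Z_0$. Since $Z_t=\Phi_t(Z_0)$, some point $(b,v,0,0)$ lies in the support of $Z_t$. The function $|\E[\Delta_t\sigma(h_0)]|$ is continuous on $\ZZ$ and is at most $\varepsilon(t)$ at almost every $Z_t(\theta)$. Evaluating it at $(b,v,0,0)$ gives
\begin{equation}\label{e:test}
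\big|\E[\Delta_t\,\sigma(v\cdot x_0)]\big|\le\varepsilon(t).
\end{equation}
Since $\hat F=\ip{a,S_0}$, we also have
\begin{equation}\label{e:self}
\big|\E[\Delta_t\hat F]\big|=|\ip{a,\partial_ta}|\le\varepsilon(t)\|a(t)\|_1.
\end{equation}
By convexity,
\[
\tfrac12\|\hat F-F^*\|^2\le\tfrac12\|f-F^*\|^2+\E[\Delta_t(\hat F-f)].
\]
Inserting \eqref{e:test} and \eqref{e:self} proves \eqref{e:bound}.

To get \eqref{e:limit}, let $t\to\infty$, and then let $f\to\E[F^*\mid x_0]$ using Assumption~\ref{a:net}b). Finally, if $T$ is injective on a Borel set of full measure, its restriction to that set has a Borel inverse. Then each $x_{-k}$ is almost surely a function of $x_0$, so $\E[F^*\mid x_0]=F^*$. \qed

\section{Optimality of a diverse limit}\label{s:diverse}

\begin{proof}[Proof of Proposition~\ref{p:diverse}]
The residuals are bounded in $L^2(\nu)$ and are functions of $x_{-L}$. Let $D$ be a weak limit point of $\Delta_t$ as $t\to\infty$. Since $2\LL=\E[\Delta_t\hat F]-\E[\Delta_tF^*]$, by \eqref{e:self} it suffices to show that $D=0$.

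Define $\bar S_k$ from $(\bar u,\bar w)$ by \eqref{e:net}. Bounded convergence gives $S_k(t)\to\bar S_k$ in $L^2(P\otimes\nu)$, successively for $k=L,\dots,0$. Hence $\varepsilon(t)\to0$ implies $\E[D\bar S_0(\theta)]=0$ for almost every $\theta$.

Suppose that $\E[D\bar S_k(\theta)]=0$ almost everywhere. By continuity and the support assumption,
\[
\E\big[D\,\sigma(v\cdot x_{-k}+s\ip{r,\bar S_{k+1}})\big]=0\qquad(v\in\R^d,\ r\in B,\ |s|\le1).
\]
If $k<L$, set $v=0$ and differentiate at $s=0$; this linearization is the idea of \cite[Appendix D.1]{ALM}. Since $\sigma'(0)\ne0$ and $r$ is arbitrary, $\E[D\bar S_{k+1}(\theta)]=0$ almost everywhere. When we reach $k=L$, the display says that $D$ is orthogonal to every $\sigma(v\cdot x_{-L})$. Thus $D=0$ by Assumption~\ref{a:net}b).
\end{proof}

\section{Failure without separation}\label{s:first}

In both counterexamples $\Omega=\mathbb N_0$ and every neuron has positive mass. The topology of $\ZZ=\R^2\times[-R,R]^{\mathbb N_0}\times[-R,R]^{\mathbb N_0}$ is then the product topology, whatever the masses are. Fix a base $U_1,U_2,\dots$ of nonempty open sets such that $U_n$ restricts only $a$, $u$ and the entries $c_j,r_j$ with $j<n$. This can be arranged by padding any countable base of boxes with copies of $\ZZ$.

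\begin{proof}[Proof of Theorem~\ref{t:counter}(i)]
We give distant neurons such large output weights that all input weights reach $[-1,1]$ in bounded time and then decay to $0$. Assumptions~\ref{a:data} and \ref{a:net}a) are clear. Assumption~\ref{a:net}b) holds because $|\sigma(1)|\ne|\sigma(-1)|$.

\emph{Initialization.} Set $u^0(0)=0$ and $w^0(n,n)=0$ for all $n$. For $n\ge1$, copy $u^0(n)$ and the entries $w^0(j,n)$, $w^0(n,j)$ with $j<n$ from a point of $U_n$. This ensures diversity. Give neuron $n\ge1$ the mass $2^{-n-1}\exp(-e^{4|u^0(n)|})$ and give the rest to neuron $0$. Put
\[
a^0=Ae^{2|u^0|},\qquad F^*=-M,\qquad M=9A/R,
\]
with $A\ge40$ and $R\le1$ to be fixed below. Then Assumption~\ref{a:net}d) holds and $\|a^0\|_1\le2A$.

\emph{Existence.} Keeping only the neurons $0,\dots,N$ turns \eqref{e:ode} into a smooth ODE with $|w|\le R$ and $|\partial_ta|\le2(M+2\|a\|_1)$. On bounded time intervals, Gr\"onwall's inequality bounds $\sup_\theta|a-a^0|$, and hence the velocity of each coordinate, uniformly in $N$. The Arzel\`a--Ascoli theorem, a diagonal argument and dominated convergence give a solution as $N\to\infty$.

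\emph{The equation for $u$.} Use $Mt$ as the time variable, which replaces $\Delta$ by $\tilde\Delta=1+\hat F/M$. Consider the maximal initial interval on which $\sup_\theta|a-a^0|\le A/2$. There $a\ge a^0/2$, and $\|a\|_1\le3A\le6a(\theta)$ for every $\theta$. With $m=\min(1,\sup_\theta|u|)$, the bound $|\sigma(z)|\le\min(2,|z|)$ gives
\[
|S_1|\le2m,\qquad|H_0-ux_0|\le2Rm,\qquad|S_0|\le3m,\qquad|\tilde\Delta-1|\le Rm.
\]
All constants below are absolute. We have $|\sigma'(z)|+|\sigma''(z)|\le Ce^{-2|z|}$. The odd function
\[
\psi(u)=\E[x_0\sigma'(ux_0)]=\tfrac12\big(\operatorname{sech}^2(u-1)-\operatorname{sech}^2(u+1)\big)
\]
is positive for $u>0$, has $\psi'(0)>0$, and is asymptotic to a positive multiple of $e^{-2u}$ as $u\to\infty$. So $\psi(u)\ge\kappa e^{-2u}\min(1,u)$ for all $u\ge0$ and some $\kappa>0$. We claim that
\begin{equation}\label{e:u}
\dot u=-a\,\E[\tilde\Delta\sigma'(H_0)x_0]-\E[\tilde\Delta\,\Gamma_1x_{-1}]=-a\big(\psi(u)+O(Rm\,e^{-2|u|})\big).
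\end{equation}
The first expectation is $\psi(u)+O(Rm\,e^{-2|u|})$ by the bounds above. The second is $O(R\|a\|_1e^{-2|u|})$, which suffices if $m=1$. If $m<1$, then $\tilde\Delta\,\Gamma_1(\theta)$ is within $O(R\|a\|_1m)$ of $\sigma'(0)^2\ip{w(\cdot,\theta),a}$, which does not depend on $x$. Since $\E[x_{-1}]=0$ and $|u|<1$, this proves \eqref{e:u}.

\emph{Convergence.} For $R$ small enough, \eqref{e:u} yields
\[
\frac{d}{dt}e^{2|u|}\le-\kappa a\min(1,|u|)\le-\frac{\kappa A}2e^{2|u^0|}\min(1,|u|)\qquad\text{whenever }|u|\ge m/2>0.
\]
Take $A\ge4e^2/\kappa$. Then every neuron reaches $|u|\le1$ by time $1$ and stays there. After that, $\frac d{dt}|u|\le-|u|$ whenever $|u|\ge m/2>0$. By induction, $\sup_\theta|u|\le2^{-j}$ from time $j+1$ on, so $\int m\,dt\le3$. As $|\dot a|\le6m$, we get $|a-a^0|\le18<A/2$. The maximal interval is therefore $[0,\infty)$.

Thus $u\to0$ uniformly, $a$ converges uniformly and $\varepsilon(t)\to0$. Each hidden weight converges, since its velocity is at most a constant multiple of $a^0(\theta)m$. Being bounded, $w$ converges in every $L^p$ with $p<\infty$. Finally $\hat F\to0$ uniformly, so $\LL\to M^2/2$.
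\end{proof}

\section{Failure without injectivity}\label{s:second}

We construct a solution that converges to $a=u=0$ by adding neurons in stages. Each stage places a very light neuron in a prescribed open set, together with helper neurons that steer its weights $a$ and $u$ to zero.

\subsection{The data}

We use one published result: there is a closed shift-invariant subset of $\{0,1\}^{\mathbb Z}$ that carries exactly one invariant probability measure, and this measure has positive entropy \cite{HK,Gr}. The corresponding one-sided shift is also uniquely ergodic. Positive entropy means that $\omega_0$ is not almost surely a function of $(\omega_1,\omega_2,\dots)$. Embed the one-sided shift in $\R$ by
\[
\omega\longmapsto(-1)^{\omega_0}\Big(1+\sum_{j\ge0}\omega_j3^{-j-1}\Big).
\]
Let $\mathbb X$ be the image, and let $T$ be a continuous extension to $\R$ of the induced map.

The function $x^2$ separates the points of $\mathbb X$, and $0\notin\mathbb X$, so odd polynomials are dense in $C(\mathbb X)$. All odd Taylor coefficients of $\sigma=\tanh$ are nonzero. Hence a function orthogonal to every $\sigma(vx_0)$ is orthogonal to every odd polynomial, and Assumption~\ref{a:net}b) holds.

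Put $g=\mathbf 1_{\{x_{-1}>0\}}-\nu(x_{-1}>0\mid x_0)$ and $F^*=-g$. Then $|g|\le1$, $\|g\|>0$, $\E[g\mid x_0]=0$ and $gx_{-1}\ge0$. The functions
\[
\Psi(u)=\E[g\,\sigma(ux_{-1})],\qquad\Theta(u)=\E[g\,x_{-1}\sigma'(ux_0)]
\]
are smooth and bounded, with bounded derivatives. They satisfy $\Psi(0)=0$, $\Psi'>0$ and $\Theta>0$.

\subsection{Two lemmas on ODEs}

The first lemma is a shooting argument in the manner of Wa\.zewski.

\begin{lemma}\label{l:shoot}
For $Y=(a,u,\alpha,v)\in\R^4$ let $\EE(Y)=\alpha\Psi(u)+av\Theta(u)$. For every $(a_*,u_*)$ there is a solution of $\dot Y=-\nabla\EE(Y)$ with $(a,u)(0)=(a_*,u_*)$ that tends to $0$ exponentially.
\end{lemma}

\begin{proof}
The equations are
\[
\dot a=-v\Theta(u),\qquad\dot v=-a\Theta(u),\qquad\dot\alpha=-\Psi(u),\qquad\dot u=-\alpha\Psi'(u)-av\Theta'(u).
\]
Take $v(0)=a_*$. Then $v=a$ at all times, $|a|\le|a_*|$, and the solution is global. On $\{v=a\}$, the inequality $\EE<0$ forces $\alpha\ne0$. So the two relatively open sets $\{\EE<0,\ \pm\alpha>0\}$ are disjoint and forward invariant.

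If $\alpha(0)$ is large and positive, then $\alpha$ stays large on $[0,1]$ and drives $u$ below $-1$. The solution therefore lies in the first set at time $1$. If $\alpha(0)$ is large and negative, it enters the second set in the same way. As $\R$ is connected, for some $\alpha(0)$ the solution enters neither.

For this solution $\EE\ge0$ at all times, so $\int_0^\infty|\dot Y|^2dt=\int_0^\infty|\nabla\EE(Y)|^2dt<\infty$. In particular $Y$ is uniformly continuous. Moreover, $|\nabla\EE|$ is bounded away from zero outside each neighbourhood of $0$: a small gradient makes $u$ small, then $a$ and $v$, then $\alpha$. Hence $Y\to0$. The Hessian of $\EE$ at $0$ is nondegenerate, so the convergence is exponential.
\end{proof}

The second lemma is an instance of the Lyapunov--Perron method; see \cite{Coppel} for the linear theory.

\begin{lemma}\label{l:persist}
For small $\eta\ge0$, let $G_\eta(t,X)$ be continuous vector fields on $\R^N$, defined for $t\ge0$, with $G_\eta(t,0)=0$. Assume that their first two $X$-derivatives are bounded on bounded sets, uniformly in $t$ and $\eta$. Assume that, as $\eta\to0$, we have $G_\eta\to G_0$ locally uniformly and
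\[
D_XG_\eta(t,0)=\begin{pmatrix}Q&0\\Q_\eta'(t)&0\end{pmatrix}+o(1)\qquad\text{uniformly in }t,
\]
where $Q$ is a fixed square matrix and the second block of coordinates may be absent. Let $X_0$ be an exponentially decaying solution of $\dot X=G_0(t,X)$. Then there is $\lambda>0$ such that, for small $\eta$, the equation $\dot X=G_\eta(t,X)$ has solutions $X_\eta$ with
\[
\sup_{t\ge0}e^{\lambda t}|X_\eta(t)-X_0(t)|\to0\qquad(\eta\to0).
\]
\end{lemma}

\begin{proof}
Let $\tilde Q=\operatorname{diag}(Q,0)$. Choose $\lambda>0$ such that $X_0=O(e^{-2\lambda t})$ and no eigenvalue of $\tilde Q$ has real part $-\lambda$. Let $\Pi$ be the spectral projection for real parts below $-\lambda$. Give continuous functions on $[t_0,\infty)$ the norm $\sup_te^{\lambda t}|f(t)|$. Then
\[
(\mathcal Kf)(t)=\int_{t_0}^te^{(t-s)\tilde Q}\Pi f(s)\,ds-\int_t^\infty e^{(t-s)\tilde Q}(1-\Pi)f(s)\,ds
\]
is a right inverse of $\partial_t-\tilde Q$, bounded independently of $t_0$.

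Multiplying the second block of coordinates by a small constant leaves $\tilde Q$ unchanged and makes $Q_\eta'$ as small as we wish. After doing so, take $t_0$ large and $\eta$ small. The map
\[
y\longmapsto\mathcal K\big[G_\eta(\cdot,X_0+y)-G_0(\cdot,X_0)-\tilde Qy\big]
\]
is then $\frac12$-Lipschitz on the unit ball. Its value at $0$ tends to zero with $\eta$, because $G_\eta(t,X_0)-G_0(t,X_0)$ is uniformly $O(e^{-2\lambda t})$ and tends to zero locally uniformly. So it has a fixed point $y_\eta$, and $y_\eta\to0$. Set $X_\eta=X_0+y_\eta$, and extend this solution back to $[0,t_0]$ by continuous dependence.
\end{proof}

\subsection{Adding a neuron}

Call a solution of \eqref{e:ode} with finitely many neurons \emph{decaying} if $|w|\le R$ and it converges exponentially to a point with $a=u=0$.

\begin{lemma}\label{l:add}
Take a decaying solution on a finite set $\Omega\ni0$ with $P(0)>0$, and take $z\in\R^2\times[-R,R]^\Omega\times[-R,R]^\Omega$. Add two neurons $p_\pm$ of mass $\eta^3/2$ each and two neurons $q_\pm$ of mass $\eta/2$ each, taking this mass from neuron $0$. For small $\eta>0$ the enlarged network has a decaying solution $W_\eta$, bounded uniformly in $t$ and $\eta$, such that as $\eta\to0$:
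\begin{enumerate}
\item the old weights converge to the given solution, uniformly on $[0,\infty)$;
\item the initial state of $p_+$, with row and column restricted to $\Omega$, converges to $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i,j\in\{-1,1\}$ set
\[
w(p_i,q_j)=w(q_j,p_i)=R,\qquad w(p_i,p_j)=w(q_i,q_j)=ijR.
\]
These weights never move, since $\chi(\pm R)=0$. Let $\FF_\eta$ be the vector field \eqref{e:ode} for all the other weights. It is smooth in $(\eta,W)$.

\emph{Step 1: zero mass.} At $\eta=0$ the old weights obey the old equations, and each new neuron obeys \eqref{e:one}. If the old $a$ and $u$ vanish, then $\Delta=g$, $h_0=ux_0$, and $S_1=\Gamma_0=0$ on $\Omega$. Since $\E[g\mid x_0]=0$,
\begin{equation}\label{e:vanish}
\FF_0=0\quad\text{wherever the old $a$ and $u$ vanish.}
\end{equation}
Along the given solution, the same cancellation bounds the velocity of a new neuron. For some $\mu>0$, and uniformly in the neuron's state, $|\dot a|\le Ce^{-\mu t}$ and the other components are at most $C(1+|a|)e^{-\mu t}$.

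Start $p_+$ at $z$. Its state converges exponentially to some $(a_*,u_*,c_*,r_*)$. For $p_-$ take a trajectory that converges exponentially to $(a_*,u_*,-c_*,-r_*)$. One is obtained by solving backward from this point at time $n$ and extracting a locally uniform limit as $n\to\infty$. Keep $q_\pm$ at the zero state, which is stationary for \eqref{e:one}. This gives a solution $W_0$ of $\dot W=\FF_0(W)$ that converges exponentially to a point $V_0$.

\emph{Step 2: a slow solution.} Given $Y=(a,u,\alpha,v)$, modify $V_0$ by giving both $p_\pm$ the output and input weights $(a,u)$, and both $q_\pm$ the output and input weights $(\eta\alpha,\eta v)$. At such a point the effects of $p_+$ and $p_-$ on old neurons cancel, and $q_\pm$ have no effect on them. Thus $S_k=\Gamma_k=0$ on $\Omega$ for $k=0,1$, and every weight involving an old neuron is at rest. The couplings within each pair also cancel, so the two members of a pair have equal velocities. These points therefore form an invariant set for $\FF_\eta$.

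On this set, accounting for the masses gives $\dot Y=-\eta^{-3}\nabla_Y\LL$, and the output is
\begin{align*}
\hat F&=\eta^3a\,\sigma\big(ux_0+\eta R\,\sigma(\eta vx_{-1})\big)+\eta^2\alpha\,\sigma\big(\eta vx_0+\eta^3R\,\sigma(ux_{-1})\big)\\
&=\eta^3a\,\sigma(ux_0)+\eta^2\alpha\,\sigma(\eta vx_0)+\eta^5R\big(av\,\sigma'(ux_0)x_{-1}+\alpha\,\sigma(ux_{-1})\big)+O(\eta^6).
\end{align*}
The first two terms of the last line are orthogonal to $g$, and $\hat F^2=O(\eta^6)$. Hence
\[
\LL=\tfrac12\|g\|^2+\eta^5R\,\EE_\eta(Y),
\]
where $\EE_\eta(Y)$ is smooth in $(\eta,Y)$ and $\EE_0=\EE$. Also $\nabla\EE_\eta(0)=0$, since $\hat F$ vanishes to second order at $Y=0$. In the time variable $s=\eta^2Rt$, the equation becomes $dY/ds=-\nabla\EE_\eta(Y)$.

Apply Lemma~\ref{l:shoot} to $(a_*,u_*)$, and then Lemma~\ref{l:persist} with a single block. Returning to the time $t$, we obtain a solution $V_\eta$ of $\dot W=\FF_\eta(W)$ that converges exponentially to a point with $a=u=0$. It is bounded uniformly in $t$ and $\eta$. As $\eta\to0$, it tends to the constant $V_0$ locally uniformly in $t$.

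\emph{Step 3: gluing.} Put $G_\eta(t,X)=\FF_\eta(V_\eta(t)+X)-\FF_\eta(V_\eta(t))$. Then $D_XG_\eta(t,0)=D\FF_0(V_\eta(t))+O(\eta)$, uniformly in $t$. Let the first block of coordinates consist of the weights of the old network. By \eqref{e:vanish}, the derivative of $\FF_0$ in the remaining coordinates is zero at $V_\eta(t)$. The upper left block is the Jacobian of the old network at its limit, which is a fixed matrix.

So Lemma~\ref{l:persist} applies to $X_0=W_0-V_0$, and $W_\eta=V_\eta+X_\eta$ has the stated convergence properties. It satisfies $|w|\le R$ because its limit does, and a hidden weight outside $[-R,R]$ would be constant in time.
\end{proof}

\subsection{Proof of Theorem~\ref{t:counter}(ii)}

Start with the single neuron $0$ and all weights zero. At stage $n\ge1$, apply Lemma~\ref{l:add} with the next four labels, so that the initial state of $p_+$ lies in $U_n$. There is $\rho_n>0$ such that it remains in $U_n$ if each initial weight later changes by at most $\rho_n$. Let $b_n$ bound the new weights for all $t$ and all small $\eta$. At stage $n$ choose
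\[
\eta\le2^{-n-2}e^{-2(b_n+1)^2},
\]
and also small enough that each old weight changes by at most $2^{-n}\min(1,\rho_1,\dots,\rho_{n-1})$, uniformly in time.

As $n\to\infty$, the masses converge to a probability measure $P$ on $\mathbb N_0$ with all atoms positive. Each weight converges uniformly on $[0,\infty)$, and the limits satisfy
\begin{equation}\label{e:dom}
\int\exp\Big(\sup_{t\ge0}\big(a(t,\theta)^2+u(t,\theta)^2\big)\Big)P(d\theta)<\infty.
\end{equation}
By dominated convergence they solve \eqref{e:ode}. Assumption~\ref{a:net}d) follows from \eqref{e:dom}. Every $U_n$ contains the initial state of a neuron, so the support of $Z_0$ is all of $\ZZ$.

Each weight is a uniform limit of functions that converge as $t\to\infty$. So it converges too, and the limits of $a$ and $u$ are zero. By \eqref{e:dom} and $|w|\le R$, the convergence holds in every $L^p$ with $p<\infty$. Finally, $|\hat F|\le\|a\|_1$, $|H_0-ux_0|\le\frac32R\|u\|_1$ and $\E[g\,\sigma(ux_0)]=0$. Therefore
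\[
\varepsilon(t)\le\|a(t)\|_1+\tfrac32R\|u(t)\|_1\to0\qquad\text{and}\qquad\LL(W(t))\to\tfrac12\|g\|^2>0.
\]
This completes the proof. \qed

\end{document}
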